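# Counting the interaction functions that respect a qualitative specification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qualitative knowledge has been proposed as a means of selecting the Boolean interaction function of a model with independence of causal influence (ICI). We ask how many functions remain once it is known that no cause ever lowers the probability of the effect. Suppose that each of $n$ causes fails with probability $q$. For $q=0$ this is Dedekind's problem of counting monotone functions. We show that the answer changes at $q=1/n$, $q=2/n$ and $q=(\ln n)/n$, and we determine the order of its logarithm for all $q$. For fixed $0<q<1$ we find, with the exact leading constant, how many bits of information the specification provides about the function. For $q=1/2$ this is about $4.50\,n\,(4-2\sqrt2)^n$, out of $2^n$ bits.

*Keywords:* Independence of causal influence; Qualitative probabilistic networks; Dedekind's problem; Entropic repulsion

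## 1. Introduction

An ICI model describes a conditional probability table by one parameter per cause and a Boolean interaction function [6]. The parameters are few, but the function has to be chosen from $2^{2^n}$ candidates. Lucas [11] used the qualitative signs of Wellman [13] to guide this choice, and van Gerven, Lucas and van der Weide [5] extended the approach to arbitrary Boolean functions. The latter authors show that a non-monotone function can give a cause a positive influence if the parameters are suitably chosen [5, Lemma 32]. They also suggest that a qualitative specification may leave only a small set of functions.

This raises the question of how large that set is. We answer it for the basic specification in which all influences are positive or zero. Let each cause work with probability $p=1-q$, let $N_n(p)$ be the number of functions that respect the specification, and put $W_n=\binom n{\lfloor n/2\rfloor}$.

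The number $\psi_n=N_n(1)$ is the Dedekind number. Kleitman [9] proved that $\log_2\psi_n\sim W_n$. Jenssen, Malekshahian and Park [7] review and refine the much finer estimates of Korshunov and Sapozhenko. We know of no earlier study of $N_n(p)$ for $p<1$. Our results are:

(1) For $n\ge2$, $N_n(p)=\psi_n$ exactly when $q<1/n$. Kleitman's estimate survives longer, with threshold $q=2/n$.

(2) Uniformly in $p$, $\log_2N_n(p)=\Theta(\min\{2^n,p^{-n/2}W_n\})$. The ratio $2^{-n}\log_2N_n(p)$ passes from 0 to 1 in the window $q=(\ln n+O(1))/n$.

(3) For fixed $0<p<1$, with $z=(\sqrt{p^2+q^2}-q)/p$ and $\beta=1+z^2$,
$$2^n-\log_2N_n(p)\sim\frac{2\log_2(2/\beta)}{(1-z)^2}\,n\beta^n .$$

The last formula is the main result. It has the form, a capacity times a squared height, that is familiar from the entropic repulsion of Gaussian fields [3,4], and the idea of shifting a field to make it positive comes from that literature. Here the underlying variables are signs and the field is indexed by the edges of a cube of growing dimension, so those theorems do not apply. Our proof uses a coupling due to Marton [12], the self-balancing walk of Alweiss, Liu and Sawhney [2], and the device of freezing nearly violated constraints from Lovett and Meka [10].

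Section 2 fixes the notation, Section 3 collects general properties and tools, and Section 4 contains the counting results, which are discussed in Section 5. Two constructions are deferred to Appendix A.

## 2. Preliminaries

### 2.1. ICI models

We identify a configuration with the subset of $[n]=\{1,\dots,n\}$ on which it is true, and write $c+i$ and $c-i$ for adding and removing an element. *Level* $j$ consists of the configurations of size $j$. As in [5], an absent cause never activates its intermediate variable.

**Definition 1** (*ICI model*). An ICI model consists of a function $f:2^{[n]}\to\{0,1\}$ and parameters $p_i=1-q_i\in(0,1]$. The probability of the effect is
$$\mathrm P[f](e|c)=\sum_{m\subseteq c}f(m)\prod_{i\in m}p_i\prod_{i\in c\setminus m}q_i .$$

Except in Lemma 4 and Proposition 5, all parameters equal $p$.

### 2.2. Qualitative influences

An *edge* is a pair $a=(i,c)$ with $i\notin c$. It has *direction* $i$ and *size* $|c|$. Put
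$$\delta_a[f]=\mathrm P[f](e|c+i)-\mathrm P[f](e|c).$$
The influence of cause $i$ is positive or zero if $\delta_a[f]\ge0$ for all edges with direction $i$.

**Definition 2** (*Admissible function*). The function $f$ is *admissible* if $\delta_a[f]\ge0$ for every edge. The number of admissible functions is $N_n(p)$, and the *information* in the specification is $I_n(p)=2^n-\log_2N_n(p)$. If only the edges with direction in $K\subseteq[n]$ are constrained, we write $I_n(p,K)$.

**Example 3.** Suppose that a patient survives when exactly one of two treatments is effective. With zero, one or two treatments the survival probabilities are $0$, $p$ and $2pq$. Hence the exclusive OR is admissible exactly when $p\le1/2$.

For an edge of size $k$, put $t=q/p$ and $B_l=\binom kl t^l$. Let $g_l$ be the average of $f(m+i)-f(m)$ over the subsets $m\subseteq c$ of size $k-l$. Then
$$\delta_a[f]=p^{k+1}\sum_{l=0}^kB_lg_l. \tag{1}$$

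## 3. Properties of admissible functions

### 3.1. General properties

**Lemma 4.** *An admissible function remains admissible when the parameters are decreased.*

**Proof.** Let $p_i'\le p_i$, and let $S$ contain each $i$ independently with probability $p_i'/p_i$. The new probability of the effect is the expectation of the old $\mathrm P[f](e|c\cap S)$, which is non-decreasing in $c$. □

In particular, monotone functions are always admissible. The converse holds when fewer than one failure is expected.

**Proposition 5.** *If $\sum_iq_i<1$, every admissible function is monotone. For $n\ge2$, $N_n(p)=\psi_n$ if and only if $nq<1$.*

**Proof.** Let $f$ be admissible but not monotone. Choose a minimal $c$ such that $f(c)=0$ and $A=\{i\in c:f(c-i)=1\}$ is non-empty. Then $f$ is monotone on the proper subsets of $c$, so $f(c\setminus S)=1$ implies $\emptyset\ne S\subseteq A$.

Let $S$ be the random set of causes in $c$ that fail. For $i\in c$,
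$$q_i\,\delta_{(i,c-i)}[f]=\mathbb E\big[f(c\setminus S)(q_i-\mathbf 1_{i\in S})\big].$$
Summing over $i\in A$ gives $0\le(\sum_{i\in A}q_i-1)\,\mathrm P[f](e|c)$. As $\mathrm P[f](e|c)\ge\mathrm P[f](e|c-i)>0$ for $i\in A$, it follows that $\sum_iq_i\ge1$.

For the converse, take the indicator of level $n-1$. The probability of the effect is $0$ below that level, $p^{n-1}$ on it and $nqp^{n-1}$ above it. This function is admissible when $nq\ge1$. □

**Lemma 6.** *For every $k$, $\log_2N_n(p)\le p^{-k}\log_2\psi_n+\sum_{j>k}\binom nj$.*

**Proof.** For admissible $f$, the sets $\{c:\mathrm P[f](e|c)\ge lp^k\}$ with $1\le l\le\lfloor p^{-k}\rfloor$ are upward closed. It suffices to show that they determine $f$ on levels $0,\dots,k$. If two functions differ there, take a minimal $c$ at which they differ. Their probabilities at $c$ differ by $p^{|c|}\ge p^k$, so one of the sets distinguishes them. □

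### 3.2. Analytical tools

Let $H$ be the binary entropy function in nats. We use three standard facts.

* *Hoeffding's bounds.* A variable $X$ has *variance proxy* $V$ if $\mathbb Ee^{uX}\le e^{u^2V/2}$ for all real $u$. Then $\mathbb EX^2\le V$, and each tail beyond $x>0$ has probability at most $e^{-x^2/(2V)}$. If the coordinates of $\zeta$ are martingale differences with conditional ranges of length at most 2, then $\langle w,\zeta\rangle$ has proxy $\|w\|^2$.
* *The local lemma* [1]. Suppose that $M$ events are determined by independent variables, and that each shares variables with at most $\Delta$ others. If each has probability at most $x(1-x)^\Delta$, where $0<x<1$, then none occurs with probability at least $(1-x)^M$.
* The distribution $\mathrm{Bin}(k,x)$ has a median between $\lfloor kx\rfloor$ and $\lceil kx\rceil$ [8].

**Lemma 7.** *Let a random vector $\xi$ of signs $\pm1$ be generated in a fixed order, and let $\mu(m)$ be the conditional mean of $\xi(m)$ given the earlier coordinates. Its relative entropy $D$ with respect to the uniform distribution $U$ satisfies*
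$$\tfrac12\mathbb E\|\mu\|^2\le D\le\tfrac12\mathbb E\|\mu\|^2+\tfrac14\sum_m\mathbb E\mu(m)^4 .$$
*Moreover, $\Pr(\xi\in\mathcal E)\ln(1/U(\mathcal E))\le D+\ln2$ for every non-empty set $\mathcal E$.*

**Proof.** By the chain rule, $D=\sum_m\mathbb E\sum_{j\ge1}\mu(m)^{2j}/(2j(2j-1))$, and the coefficients of this series sum to $\ln2<3/4$. The last claim follows from the data processing inequality for the indicator of $\mathcal E$. □

The next notion describes functions whose local averages depend almost only on the level.

**Definition 8** (*Regular function*). A *profile* is a sequence $\pi_0,\dots,\pi_n$ that equals 0 below a *band* $[j_0,j_1]\subseteq[n/3,2n/3]$, equals 1 above it, and within it takes values in a fixed compact subinterval of $(0,1)$. Put $\varepsilon_1=n^{-1/2}\ln n$, and $\varepsilon_l=n^{-1}\ln n$ for $l\ge2$. A function $f$ is *regular* if:

* $f(m)=\pi_{|m|}$ outside the band;
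* for every edge $(i,c)$ of size $k$ and every $1\le l\le k$, the averages of $f(m)$ and $f(m+i)$ over the $(k-l)$-subsets of $c$ are within $\varepsilon_l$ of $\pi_{k-l}$ and $\pi_{k-l+1}$, respectively.

**Lemma 9.** *There are at least $\exp\big(\sum_j\binom njH(\pi_j)-o(W_n)\big)$ regular functions.*

**Proof.** Choose the values $f(m)$ independently with means $\pi_{|m|}$. The conditions with $l>2$ are averages of those with $l=2$, so at most $2n2^n$ conditions need checking. A condition can fail only if $k\ge n/3$, and then with probability $e^{-\Omega(\ln^2n)}$. Each shares variables with $O(n^5)$ others. By the local lemma with $x=n^{-6}$, the function is regular with probability $e^{-o(W_n)}$.

By averaging, a regular function has density within $\varepsilon_2$ of $\pi_j$ on level $j$. Each regular function therefore has probability $\exp(-\sum_j\binom njH(\pi_j)+O(2^n\varepsilon_2))$, and $2^n\varepsilon_2=o(W_n)$. □

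## 4. The number of admissible functions

We treat the regimes in order of increasing noise. In all proofs $n$ is sufficiently large.

### 4.1. Nearly deterministic models

**Proposition 10.** *If $\limsup nq<2$, then $\log_2N_n(p)\sim W_n$. If $\liminf nq>2$, then $\liminf\log_2N_n(p)/W_n>1$.*

**Proof.** Apply Proposition 5 to each set of fewer than $1/q$ causes. It shows that an admissible function is monotone on the levels below $1/q$. In the first case the other levels contain $o(W_n)$ configurations, so Kleitman's theorem gives the claim.

In the second case, Lemma 4 lets us assume $q=2\lambda/n$ with $1<\lambda<2$ fixed. Choose $\alpha\in(1/\lambda,1)$ and take the profile with $j_0=\lfloor n/2\rfloor$, $j_1=j_0+1$, $\pi_{j_0}=\alpha$ and $\pi_{j_1}=1/2$. For a regular function, the sum in (1) is non-negative:

* If $k<j_0$, then $f$ vanishes on all subsets of $c$.
* If $k=j_0$, the sum is at least $-1+\lambda\alpha-o(1)>0$.
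* If $k=j_1$, it is at least $\lambda(\frac12-\alpha)+\frac12\lambda^2\alpha-o(1)>0$.
* If $k=j_1+l$ with $l\ge1$, the non-zero averages are $g_l=\frac12+o(1)$, $g_{l+1}=\frac12-\alpha+o(1)$ and $g_{l+2}>0$. Moreover $B_{l+1}/B_l=j_1t/(l+1)<1$.

Lemma 9 now gives $\ln N_n(p)\ge(\ln2+H(\alpha)-o(1))W_n$. □

### 4.2. The transition

**Proposition 11.** *Uniformly in $0<p\le1$,*
$$\log_2N_n(p)=\Theta\big(\min\{2^n,p^{-n/2}W_n\}\big).$$
*The ratio $2^{-n}\log_2N_n(p)$ tends to 0 if $nq-\ln n\to-\infty$, and to 1 if $nq-\ln n\to+\infty$.*

**Proof.** Put $Q=p^{-n/2}$. The two limiting hypotheses imply $Q/\sqrt n\to0$ and $Q/\sqrt n\to\infty$, respectively.

The upper bound is trivial for $Q>\sqrt n$. Otherwise, use Lemma 6 with $k=\lfloor n/2+\sqrt{n\ln n}\rfloor$. Here $p^{-k}\le(1+o(1))Q$ and $\sum_{j>k}\binom nj\le2^n/n^2$, so $\log_2N_n(p)\le(1+o(1))QW_n$.

For the lower bound, $\psi_n\ge2^{W_n}$ suffices if $Q<e^{16}$. By Lemma 4 we may thus assume $e^{16}\le Q\le n^{2/3}$, so that $t=O(\ln n/n)$. Put $L=\lfloor Q/48\rfloor$. Take the profile that rises linearly from $1/4$ to $3/4$ on the band with endpoints $\lfloor n/2\rfloor\pm L$. We show that every regular function is admissible.

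Fix an edge of size $k$, and put $\Delta_l=\pi_{k-l+1}-\pi_{k-l}$. If $\Delta_l=0$ then $g_l=0$, and otherwise $\Delta_l\ge1/(4L)\ge4\varepsilon_2$. Hence $g_l\ge\Delta_l/2$ for $l\ge2$. If $k$ is outside the band, then $g_0\ge0$, and $g_1\ge0$ because $\Delta_1\in\{0,1/4\}$. This settles those edges.

If $k$ is in the band, then $B_1\varepsilon_1=o(1)$ gives
$$\sum_lB_lg_l\ge-1-o(1)+\tfrac12\sum_{l\ge1}B_l\Delta_l .$$
Put $l_0=k-j_0+1$. We have $\Delta_{l_0}=1/4$, and $\Delta_l\ge1/(4L)$ for $1\le l\le l_0$. Also $B_l=(1+t)^k\Pr(\mathrm{Bin}(k,q)=l)$, where $(1+t)^k\sim Q$.

* If $l_0\le kq$, then $B_{l_0}\ge B_1\ge k\ln(1+t)\ge15$.
* If $l_0>kq$, then $\sum_{l=1}^{l_0}B_l\ge\frac12(1+t)^k-1\ge Q/3$.

In both cases $\sum_{l\ge1}B_l\Delta_l\ge15/4$, so $\delta_a[f]>0$.

Lemma 9 gives $\log_2N_n(p)=\Omega(\min\{L,\sqrt n\}W_n)$. If $L/\sqrt n\to\infty$, almost all configurations lie on levels with $\pi_j=\frac12+o(1)$, and the lemma gives $(1-o(1))2^n$. □

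### 4.3. Fixed parameters

From now on $0<p<1$ is fixed, and constants may depend on it. Put
$$s=\sqrt{p^2+q^2},\qquad\rho=\frac qs,\qquad z=\frac{s-q}p,\qquad\beta=1+z^2=\frac2{1+\rho},\qquad h=\sqrt{2n\ln(1+\rho)} .$$
Note that $0<\rho,z<1$ and $e^{-h^2/2}=(1+\rho)^{-n}=(\beta/2)^n$.

**Proposition 12.** $\displaystyle I_n(p)\sim\frac{2\log_2(2/\beta)}{(1-z)^2}\,n\beta^n$.

**Example 13.** For $p=1/2$ we have $z=\sqrt2-1$ and $\beta=4-2\sqrt2\approx1.172$. The leading constant is about $4.50$.

To prove the proposition, we represent $f$ by the sign vector $\xi=2f-1\in\mathbb R^{2^{[n]}}=(\mathbb R^2)^{\otimes n}$. For $a=(i,c)$, let $v_a$ be the unit tensor whose $j$th factor is
$$(-1,1)/\sqrt2\ \text{ if }j=i,\qquad(q,p)/s\ \text{ if }j\in c,\qquad(1,0)\ \text{ otherwise}.$$
Then $\delta_a[f]=2^{-1/2}ps^{|c|}\langle v_a,\xi\rangle$. Thus $f$ is admissible exactly when $\langle v_a,\xi\rangle\ge0$ for all $a$.

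Fix $\alpha_0\in(0,\frac12)$ with $H(\alpha_0)\le\frac12\ln(1+\rho)$, and call an edge *long* if its size is at least $\alpha_0n$. At most $n(1+\rho)^{n/2}$ edges are not long. Call $(i,c)$ and $(i',c')$ *near* if $|c\triangle c'|\le\sqrt n$, and *far* otherwise. Each edge is near to $e^{o(n)}$ edges.

**Lemma 14.** *The following hold, where $\gamma>0$ is a constant.*

(a) $G_{aa'}:=\sum_m|v_a(m)v_{a'}(m)|\le\rho^{|c\triangle c'|-2}$.

(b) $v_a(m)^2\le e^{-\gamma n}$ *for long $a$ and all $m$.*

(c) $\sum_av_a(m)^2\le n(1+\rho^2)^n$ *for all $m$.*

(d) *The average $\bar v_K$ of $v_a$ over the edges with direction in $K\ne\emptyset$ satisfies*
$$\|\bar v_K\|^2=\beta^{-n}\Big(\frac\beta{|K|}+\Big(1-\frac1{|K|}\Big)\frac{(1-z)^2}2\Big).$$

**Proof.** We compute factor by factor. In (a), every factor is at most 1, and each $j\in(c\triangle c')\setminus\{i,i'\}$ contributes $\rho$. Part (b) follows from $\max(p,q)<s$. In (c), fix the direction $i$ and sum over $c$. Each $j\ne i$ contributes $1+\rho^2$ if $j\notin m$, and $1-\rho^2$ otherwise.

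For (d), the average of $(1,0)$ and $(q,p)/s$ is $(1,z)/\beta$. Hence the average over one direction has squared norm $\beta^{1-n}$, and the averages over two different directions have inner product $\beta^{-n}(1-z)^2/2$. □

We first bound the information from below.

**Lemma 15.** *Uniformly in $K\ne\emptyset$, $\;I_n(p,K)\ln2\ge(1-o(1))\,h^2/(2\|\bar v_K\|^2)$.*

**Proof.** Fix $\varepsilon\in(0,1)$ and put $\tau=(1-\varepsilon)h$. Let $\xi$ be uniform and $X_a=\langle v_a,\xi\rangle$. Let $\varphi$ equal 1 on $(-\infty,-\tau-1]$, equal 0 on $[-\tau,\infty)$, and be linear in between.

*Step 1: a tail estimate.* For long $a$, consider independent signs with means $-(\tau+n^{1/4})v_a(m)$. By Chebyshev's inequality, they satisfy $X_a\le-\tau-1$ with probability $1-o(1)$. By Lemmas 7 and 14(b), their relative entropy is $\tau^2/2+o(n)$. The last part of Lemma 7 then shows that, for uniform $\xi$,
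$$\mathbb E\varphi(X_a)\ge e^{-\tau^2/2-o(n)}. \tag{2}$$

*Step 2: averaging the violated constraints.* Let $\mathcal A$ be the set of edges with direction in $K$, and put
$$\lambda_a=\frac{\varphi(X_a)}{\mathbb E\varphi(X_a)},\qquad Y=\frac1{|\mathcal A|}\sum_{a\in\mathcal A\text{ long}}\lambda_av_a .$$
The bound on the number of edges that are not long gives $\|\mathbb EY-\bar v_K\|\le2n2^{-n/2}=o(\beta^{-n/2})$. We claim that
$$\mathbb E\|Y-\mathbb EY\|^2=|\mathcal A|^{-2}\sum_{a,a'}\mathrm{Cov}(\lambda_a,\lambda_{a'})\langle v_a,v_{a'}\rangle=o(\beta^{-n}). \tag{3}$$
By (2), $\mathbb E\lambda_a^2\le e^{\tau^2/2+o(n)}$. Near pairs therefore contribute at most $2^{-n}e^{\tau^2/2+o(n)}=o(\beta^{-n})$.

For far pairs, order the coordinates. Let $\xi^m$ agree with $\xi$ before $m$ and be independently resampled from $m$ onwards. Let $\partial_mF$ be half the difference of the values of $F$ at $\xi(m)=1$ and $\xi(m)=-1$. Expansion in martingale differences gives
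$$\mathrm{Cov}(F,F')=\sum_m\mathbb E\big[\partial_mF(\xi)\,\partial_mF'(\xi^m)\big].$$
Now $|\partial_m\varphi(X_a)|\le|v_a(m)|\mathbf 1_{X_a\le2-\tau}$, and $X_a(\xi)+X_{a'}(\xi^m)$ has variance proxy $2+2G_{aa'}$. Consequently,
$$|\mathrm{Cov}(\varphi(X_a),\varphi(X_{a'}))|\le G_{aa'}\exp\Big(-\frac{(\tau-2)^2}{1+G_{aa'}}\Big).$$
For far pairs $G_{aa'}=o(1)$, so (2) gives $|\mathrm{Cov}(\lambda_a,\lambda_{a'})|\le e^{o(n)}G_{aa'}$. By Lemma 14(a), $\sum_{a'}G_{aa'}^2\le n\rho^{-4}(1+\rho^2)^n$. Far pairs thus contribute at most $e^{o(n)}2^{-n}(1+\rho^2)^n=o(\beta^{-n})$. This proves (3).

*Step 3: coupling* (cf. [12]). Let $\xi'$ be uniform among the sign vectors that satisfy the constraints in $\mathcal A$. Its relative entropy is $D=I_n(p,K)\ln2$, so its conditional means satisfy $\mathbb E\|\mu\|^2\le2D$.

Generate $\xi'$ from $\xi$ one coordinate at a time. Using fresh randomness, set $\xi'(m)=\operatorname{sign}\mu(m)$ with probability $|\mu(m)|$, and $\xi'(m)=\xi(m)$ otherwise. Put $u=\mathbb E[\xi'|\xi]-\xi$. Then $|u(m)|\le2\,\mathbb E[\,|\mu(m)|\mid\xi]$ and $\mathbb Eu=\mathbb E\mu$, whence
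$$\mathbb E\|u\|^2\le8D,\qquad\|\mathbb Eu\|^2\le2D .$$
For $a\in\mathcal A$ we have $\langle v_a,\xi+u\rangle\ge0$, so $\langle v_a,u\rangle\ge\tau$ whenever $\lambda_a>0$. Using (3) and $\|\bar v_K\|^2=\Theta(\beta^{-n})$, we obtain
$$(1-o(1))\tau\le\mathbb E\langle Y,u\rangle\le\|\mathbb EY\|\sqrt{2D}+o(\beta^{-n/2})\sqrt{8D}=(1+o(1))\|\bar v_K\|\sqrt{2D}.$$
As $\varepsilon$ was arbitrary, the lemma follows. □

For the matching upper bound we construct a random function that is almost always admissible. The first ingredient is a bias that raises the constraints slightly above height $h$. Fix $\varepsilon>0$, and put $d=\lceil n^{2/3}\rceil$, $\Omega=\{m:|m|>d\}$ and $h'=(1+2\varepsilon)h$.

**Lemma 16.** *There is a vector $\theta$, with values $\pm1$ outside $\Omega$ and in $[-\frac12,\frac12]$ on $\Omega$, such that:*

(a) $\|\theta\|^2\le(2+o(1))h'^2\beta^n/(1-z)^2$ *and* $\sum_m\theta(m)^4=o(n\beta^n)$.

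(b) *Every sign vector $\xi$ that equals $\theta$ outside $\Omega$ has $\langle v_a,\xi\rangle\ge0$ for all edges of size at most $d$.*

(c) *Uniformly, $\langle v_a,\theta\rangle\ge(1-o(1))h'$ for long edges, and $\langle v_a,\theta\rangle\ge(1-o(1))h'\|v_a|_\Omega\|$ for all edges of size greater than $d$.*

**Proof.** See Appendix A. □

This height is too low for a union bound over all edges. The second ingredient prevents the remaining violations at negligible cost.

**Lemma 17.** *There is a random sign vector $\xi$, equal to $\theta$ outside $\Omega$, with conditional means $\theta+b$, where $|b(m)|\le\frac12$ and $\mathbb E\|b\|^2=o(\beta^n)$. With probability $1-o(1)$ it satisfies*
$$\langle v_a,\xi-\theta\rangle\ge\begin{cases}-(1+\varepsilon+o(1))h&\text{for all long edges,}\\-h\,\|v_a|_\Omega\|&\text{for all other edges.}\end{cases}$$

**Proof.** See Appendix A. □

**Proof of Proposition 12.** By Lemma 16(b,c), the vector of Lemma 17 is admissible with probability $1-o(1)$. Apply Lemma 7 to the set of admissible vectors. Lemma 16(a) and $(\theta+b)^4\le8\theta^4+8b^4$ give
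$$I_n(p)\ln2\le(1+o(1))\frac{(1+2\varepsilon)^2h^2\beta^n}{(1-z)^2}.$$
Lemmas 15 and 14(d), with $K=[n]$, give the reverse inequality without the factor $(1+2\varepsilon)^2$. Let $\varepsilon\to0$ and substitute $h^2=2n\ln(2/\beta)$. □

Partial specifications turn out to be nearly as informative as the full one.

**Corollary 18.** *For every non-empty $K$, $I_n(p,K)=\Theta(n\beta^n)$. If $|K|\to\infty$, however slowly, then $I_n(p,K)\sim I_n(p)$.*

**Proof.** Combine $I_n(p,K)\le I_n(p)$ with Proposition 12 and Lemmas 15 and 14(d). □

**Corollary 19.** *Almost every admissible function is non-monotone in each of its arguments, although all its influences are positive.*

**Proof.** At most $2n3^{2^{n-1}}=o(N_n(p))$ functions are non-decreasing or non-increasing in some argument. These include all functions with a zero influence, since such a function does not depend on the corresponding argument [5, Proposition 23]. □

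## 5. Discussion

Table 1 summarizes how much a specification of influences says about the interaction function.

**Table 1.** The number of admissible functions

| Failure probability | Result |
|---|---|
| $nq<1$ | $N_n(p)=\psi_n$ |
| $\limsup nq<2$ | $\log_2N_n(p)\sim W_n$ |
| $nq\le\ln n+O(1)$ | $\log_2N_n(p)=\Theta(e^{nq/2}W_n)$ |
| $nq-\ln n\to\infty$ | $\log_2N_n(p)\sim2^n$ |
| $0<q<1$ fixed | $2^n-\log_2N_n(p)\sim2(1-z)^{-2}\log_2(2/\beta)\,n\beta^n$ |

For fixed parameters, the specification eliminates all but a doubly exponentially small fraction of the functions. Even so, it supplies only an exponentially small share of the bits needed to name one. By Corollary 19, almost all surviving functions are of the kind whose influences a parameter-free analysis calls ambiguous [5, Proposition 30]. Requiring the signs to hold for all parameters is therefore far stronger than requiring them for the actual ones.

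For unequal parameters, Lemma 4 places the count between $N_n(\max_ip_i)$ and $N_n(\min_ip_i)$. We have not determined the leading constant when $nq\to2$ or inside the transition window. Exact asymptotics for specifications with influences of both signs, or with synergies, also remain open.

## Appendix A

**Proof of Lemma 16.** First colour level $d$ with independent signs of mean $-1/2$. For a given $(d+1)$-set, the average over its $d$-subsets differs from $-1/2$ by more than $n^{-1/6}$ with probability $e^{-\Omega(n^{1/3})}$. This event shares variables with at most $n^2$ others. By the local lemma, some colouring avoids all these events, and we let $\theta$ equal it on level $d$.

Put $\ell=\lceil n^{3/4}\rceil$ and $\Lambda=\sqrt2h'/(1-z)$. On the other levels, define
$$\theta(m)=\begin{cases}-1&|m|<d,\\-\frac12z^{|m|-d}&d<|m|\le\ell,\\-\Lambda z^{|m|}&|m|>\ell.\end{cases}$$

(a) The levels up to $\ell$ contain $e^{o(n)}$ configurations. Hence $\|\theta\|^2\le e^{o(n)}+\Lambda^2\beta^n$ and $\sum\theta^4\le e^{o(n)}+(\Lambda z^\ell)^2\|\theta\|^2$, where $\Lambda z^\ell\to0$.

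(b) For an edge of size less than $d$, we have $\xi=-1$ on all subsets of $c$, which suffices. For size $d$, the colouring gives
$$\sqrt2s^d\langle v_a,\xi\rangle\ge-2p^d+dp^{d-1}q\big(\tfrac12-o(1)\big)>0 .$$

(c) Let $a=(i,c)$ have size $k>d$. Put $J=d-1$ and $w_j=p^jq^{k-j}/s^k$. Let $\Delta_j$ be the average of $\theta(m+i)-\theta(m)$ over the $j$-subsets of $c$, so that
$$\langle v_a,\theta\rangle=2^{-1/2}\sum_j\binom kjw_j\Delta_j .$$
We have $\Delta_j=0$ for $j<J$. Averaging the property of the colouring gives $\Delta_J=\frac12+o(1)$ and $\Delta_d=\frac12(1-z)+o(1)$. Together with the definition of $\theta$ and $\Lambda z^J\to0$, this shows for $j\le k$ that
$$\Delta_j\ge\tfrac14(1-z)z^{j-J}\quad(J\le j\le\ell),\qquad\Delta_j\ge\Lambda(1-z)z^j\quad(j\ge J). \tag{A.1}$$
We also have
$$\binom kjw_jz^j=\Pr(\mathrm{Bin}(k,1-\rho)=j),\qquad\binom kjw_j^2=\Pr(\mathrm{Bin}(k,1-\rho^2)=j).$$

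If $k>\ell$, which includes all long edges, the second bound in (A.1) gives
$$\langle v_a,\theta\rangle\ge h'\Pr(\mathrm{Bin}(k,1-\rho)\ge J)=(1-o(1))h'.$$

Now let $d<k\le\ell$. Put
$$S=\sum_{j\ge J}\binom kjw_jz^{j-J},\qquad V^2=\sum_{j\ge J}\binom kjw_j^2 .$$
Then $\langle v_a,\theta\rangle=\Omega(S)$ by (A.1), and $\|v_a|_\Omega\|\le V\le1$. Since $h'=o(d)$, it suffices to prove $S/V=\Omega(d)$.

The function $\chi(x)=H(x)+x\ln(p/s)+(1-x)\ln\rho$ is concave, and
$$\chi(1-\rho)=(1-\rho)\ln(1/z)>0,\qquad\chi(1-\rho^2)=\tfrac12H(\rho^2)>0 .$$
So there is an $x_0\in(1-\rho^2,1)$ such that $\chi$ has a positive minimum on $[1-\rho,x_0]$. There are three cases.

* If $J/k\le1-\rho$, the bound on the median gives $S\ge z^{-J}/2$.
* If $1-\rho<J/k\le x_0$, then $S\ge\binom kJw_J\ge e^{k\chi(J/k)}/(k+1)=e^{\Omega(d)}$.
* If $J/k>x_0$, the ratio of successive terms of $V^2$ is at most $(1-x_0)(1-\rho^2)/(x_0\rho^2)<1$. Hence $V^2=O\big(\binom kJw_J^2\big)$ and $S/V=\Omega\big(\binom kJ^{1/2}\big)$. This is $\Omega(d)$ because $k\ge J+2$. □

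**Proof of Lemma 17.** Partition $\Omega$ into $R=\lceil n^{1/3}\rceil$ classes with $\|v_a|_{\Omega_r}\|^2\le2/R$ for all long $a$ and all $r$. A random partition works, since by Lemma 14(b) and Hoeffding's inequality each condition fails with probability at most $\exp(-2e^{\gamma n}/R^2)$.

*The process.* Set $\xi=\theta$ and $b=0$ outside $\Omega$. We generate $\xi$ on $\Omega_r$ in round $r$, together with an auxiliary vector $\eta$ that is initially zero.

At the start of round $r$, let $F_r$ be the set of long edges with $\langle v_a,\eta\rangle\le-(1+\varepsilon)h$. Let $A$ be the matrix $(v_a(m))_{a\in F_r,\,m\in\Omega_r}$, with columns $A_m$. If some $\|A_m\|^2$ exceeds $n^{-3}$, record a failure and replace $A$ by zero.

Run through $m\in\Omega_r$ in a fixed order. Following [2], compute
$$y(m)=-n\Big\langle A_m,\sum_{m'\in\Omega_r\text{ before }m}\eta(m')A_{m'}\Big\rangle .$$
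If $|y(m)|\le1/2$, put $b(m)=y(m)$. Otherwise put $b(m)=0$ and record a failure. Draw $\xi(m)$ with mean $\theta(m)+b(m)$, and set
$$\zeta(m)=\xi(m)-\theta(m)-b(m),\qquad\eta(m)=\zeta(m)+y(m).$$
Whether or not failures occur, the $\zeta(m)$ are martingale differences with conditional ranges of length 2. If none occurs, the process ends with $\eta=\xi-\theta$.

*Linear estimates.* On $\Omega_r$ we have $\zeta=T\eta$, where $T$ is the identity plus $n$ times the strictly lower triangular part of $A^{\mathsf T}A$. For every $x$,
$$\langle x,Tx\rangle\ge(1-n^{-2})\|x\|^2+\tfrac n2\|Ax\|^2 .$$
With $\sigma=(1-n^{-2})^{-1}$, this gives $\|x\|\le\sigma\|Tx\|$. It also gives $n\|Ax\|^2\le2\|x\|\|Tx\|-\|x\|^2\le\|Tx\|^2$. Thus $\|T^{-1}\|\le\sigma$ and $\|AT^{-1}\|\le n^{-1/2}$, and the same holds for every initial segment of the round. Conditionally on the earlier rounds, therefore:

(i) for any fixed $w$, the increment of $\langle w,\eta\rangle$ in round $r$ has variance proxy $\sigma^2\|w|_{\Omega_r}\|^2$;

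(ii) each entry of $A\,\eta|_{\Omega_r}$ has proxy $1/n$;

(iii) $y(m)$ has proxy $n\|A_m\|^2\le n^{-2}$.

Combining (i) over the rounds shows that:

(iv) after any round, $\langle w,\eta\rangle$ has proxy $\sigma^2\|w|_\Omega\|^2$.

*The cost.* The rows of $A$ have norm at most 1. By (iii) and (iv),
$$\mathbb E\|b\|^2\le n\sum_r\mathbb E|F_r|\le n^2R\,2^ne^{-(1+\varepsilon)^2h^2/(2\sigma^2)}=o(\beta^n).$$

*Failures are unlikely.* By (iii), some $|y(m)|$ exceeds $1/2$ with probability at most $2^{n+1}e^{-n^2/8}$.

For the other kind of failure, fix $m\in\Omega_r$ and put $Z=\sum_{a\in F_r}v_a(m)^2$. For a fixed integer $\nu$, expand $\mathbb EZ^\nu$ as a sum over $\nu$-tuples of long edges. Call an entry of a tuple a *leader* if it is far from all earlier entries. If there are $g$ leaders, the sum of their vectors has squared norm at most $g+g^2\rho^{\sqrt n-2}$. By (iv), they all lie in $F_r$ with probability at most $2e^{-gh^2/2}=2(1+\rho)^{-gn}$.

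Sum over the entries, using Lemma 14(c) for leaders. Every other entry has at most $\nu e^{o(n)}$ choices, to which we apply Lemma 14(b). This gives
$$\mathbb EZ^\nu\le2\Big(n\Big(\frac{1+\rho^2}{1+\rho}\Big)^n+\nu e^{o(n)-\gamma n}\Big)^\nu\le e^{-\gamma'\nu n}$$
for large $n$, where $\gamma'>0$ does not depend on $\nu$. With $\nu=\lceil1/\gamma'\rceil$, Markov's inequality yields $\Pr(Z>n^{-3})\le n^{3\nu}e^{-n}$. The sum of these probabilities over all $m$ is $o(1)$.

*The constraints.* By (i), (ii) and a union bound, the following hold with probability $1-o(1)$. There is no failure. In each round, $\langle v_a,\eta\rangle$ changes by at most $2\sigma\sqrt{2n/R}=O(n^{1/3})$ for every long edge, and by at most 2 for every $a\in F_r$.

For a long edge $a$, consider the last round with $a\notin F_r$, which exists because $F_1=\emptyset$. Adding the changes from that round onwards, the final value satisfies
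$$\langle v_a,\eta\rangle\ge-(1+\varepsilon)h-O(n^{1/3})-2R=-(1+\varepsilon+o(1))h .$$
Finally, by (iv), the required inequality fails for some edge that is not long with probability at most $n(1+\rho)^{n/2}e^{-h^2/(2\sigma^2)}=o(1)$. □
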